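\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\y}{\bar{y}}
\newcommand{\OUT}{\operatorname{out}}
\newcommand{\IN}{\operatorname{in}}
\newcommand{\EXC}{\operatorname{exc}}

\begin{document}

\title{The Precision of Topology-preserving\\ Controlled Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Precision of Topology-preserving Controlled Perturbation}
\maketitle

\begin{abstract}
Controlled perturbation moves the input of a geometric algorithm by at most $\delta$ so that rounded arithmetic becomes reliable. Osbild's analysis tool box offers two policies. Perturbing each vertex separately needs few bits but may destroy the topology of an object. Translating an object preserves its topology but retains its precision and its internal degeneracies.

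We determine how far the advantages of both policies can be combined. Our objects are crossing-free straight-line graphs with $n$ vertices and coordinates in $[-1,1]$. A perturbation preserves the topology if it is reached by a crossing-free motion within the perturbation area; no vertices may be added. In the plane, for $\delta\le 1/8$, the worst-case number of bits per coordinate is $\Theta(n\log(n/\delta))$. The upper bound is independent of the precision of the input, whereas the general algebraic bound is exponential in $n$. It is attained by a polynomial-time preprocessing in exact arithmetic, followed by an ordinary random perturbation. The lower bound already holds for a simple polygon. In three dimensions, for every sufficiently small fixed $\delta$, the answer is $2^{\Theta(n)}$ bits, even for trees.
\end{abstract}

\section{Introduction}

\subsection{Perturbing and Rounding Geometric Objects}

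\emph{Controlled perturbation} goes back to Halperin and Shelton~\cite{HS98}. The input is replaced with a random nearby input, and guards certify the sign of each floating-point evaluation. Mehlhorn, Osbild and Sagraloff~\cite{MOS11} and Osbild~\cite{O12} developed general methods to bound the precision at which all guards are likely to succeed. For fixed polynomial predicates and bounded inputs, it is logarithmic in the input size and in $1/\delta$, where $\delta$ is the permitted displacement.

These bounds concern \emph{pointwise} perturbations. Osbild~\cite[Section~16]{O12} points out that such a perturbation can make a simple polygon intersect itself. His remedy is the \emph{object-preserving} perturbation, which translates each object as a whole. A translation keeps all differences of vertices. So it cannot shorten their representation, and collinear vertices of an object stay collinear. This raises the question that we study: \emph{if an object may be deformed slightly but must keep its topology, how many bits does it need?}

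\emph{Geometric rounding} avoids the question by changing the object. Snap rounding and related methods~\cite{GM98,M00,F99} reach a coarse grid, but they may subdivide edges or collapse features. When such changes are forbidden, rounding to a given grid is NP-hard. This was shown for nested polygons by Milenkovic and Nackman~\cite{MN90} and for plane graphs by L\"offler, van Dijk and Wolff~\cite{LDW16}. Hardness does not tell us which grid is always fine enough.

\emph{Graph drawing} provides bounds under other constraints. If vertices may move arbitrarily far, $O(\log n)$ bits suffice~\cite{FPP90}. If one coordinate of each vertex is prescribed exactly, exponential width may be necessary~\cite{LE03,B14}. Drawing a graph with pinned vertices in a closed polygonal region may require irrational coordinates~\cite{LMM18}. Preserving the order type of a point set may require exponentially many bits~\cite{GPS89}.

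The work closest to our upper bound concerns \emph{equilibrium drawings}, in which each inner vertex is a weighted average of its neighbors~\cite{T63,F03}. Di Battista and Frati~\cite{DF21} proved that such a drawing of a triangulation in a fixed triangle has resolution at least $\lambda^{O(n)}$, where $\lambda$ is the smallest coefficient. Every drawing of a triangulation is of this kind, but its $\lambda$ can be arbitrarily small. Their theorem alone therefore gives no bound that is independent of the input. The only such bound that we know of follows from \emph{real algebraic geometry}~\cite{BPR96} and is $2^{O(n)}\log(2/\delta)$ bits (Proposition~\ref{prop-alg}).

\subsection{Our contribution}

All objects below are crossing-free straight-line graphs with at most $n$ vertices and coordinates in $[-1,1]$. Preservation of topology is meant in the sense of Definition~\ref{def-tp}. Logarithms are binary.

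\emph{We construct a topology-preserving perturbation with $O(n\log(n/\delta))$ bits in the plane.} For every object and every $\delta\le1$ we compute, in exact arithmetic, a box of radius $(\delta^2/(2^{18}n^5))^n$ that consists entirely of topology-preserving $\delta$-perturbations (Theorem~\ref{theo-upper}). The usual analysis of guards applies within this box (Corollary~\ref{cor-guards}). The main step is to show that every drawing of a triangulation lies within $\delta$ of an equilibrium drawing whose weights differ by a factor of only $O(n^5/\delta^2)$ (Theorem~\ref{theo-cap}).

\emph{We prove a matching lower bound.} For every $\delta\le1/8$ there is a simple polygon that needs $\Omega(n\log(n/\delta))$ bits. For a triangulation of maximum degree six, the same bound holds even if we only ask that the result be free of crossings (Theorem~\ref{theo-lower}). Hence no policy can combine topology preservation with the logarithmic precision of pointwise perturbation.

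\emph{We determine when translations can be improved upon.} For planar inputs with $b$ bits, the worst-case precision is $\Theta(\min\{b,\,n\log(n/\delta)\})$, provided that $n\ge8$, $\delta\le1/8$ and $b\ge8\log(64/\delta)$ (Corollary~\ref{cor-b}). Retaining the input precision, as translations do, is thus optimal up to a constant factor exactly as long as $b=O(n\log(n/\delta))$.

\emph{We show that the improvement does not extend to space.} For a sufficiently small constant $\delta$, there are trees in $\R^3$ that need $2^{\Omega(n)}$ bits (Theorem~\ref{theo-space}). This matches the algebraic bound up to the constant in the exponent. The example transfers the repeated squaring of~\cite{GPS89} to our setting.

\subsection{Content}

Section~\ref{sec-def} fixes the model. The planar construction has two stages: Section~\ref{sec-weights} describes an object by suitably scaled weights, and Section~\ref{sec-cap} narrows their range by the \emph{method of capped circulations}. Section~\ref{sec-pert} derives the perturbation and its precision. The lower bounds follow in Sections~\ref{sec-plane} and~\ref{sec-space}; their proofs do not use the construction. Section~\ref{sec-ident} lists the notation.

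\section{Basic Quantities and Definitions}\label{sec-def}

We define the precision of an object in Section~\ref{sec-model} and record a general upper bound in Section~\ref{sec-alg}.

\subsection{Object, Perturbation, Grid}\label{sec-model}

Let $H$ be a finite simple graph with vertex set $V$ and let $D\in\{2,3\}$. A \emph{placement} is a map $y:V\to\R^D$. It turns vertices into points and edges into closed segments. We call both \emph{cells}.

\begin{definition}[object]
A placement is \emph{embedded} if any two cells that have no vertex of $H$ in common are disjoint. The least Euclidean distance between two such cells is its \emph{clearance}. An \emph{object} is a graph with an embedded placement $\y:V\to[-1,1]^D$.
\end{definition}

In an embedded placement, adjacent edges meet only in their common vertex. Objects need not be connected, so a scene of disjoint polygons may be treated as one object. By $U_\delta(\y)$ we denote the closed box of all placements that differ from $\y$ by at most $\delta$ in each coordinate. We always assume $0<\delta\le1$.

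\begin{definition}[topology-preserving]\label{def-tp}
A placement $y$ is a \emph{topology-preserving $\delta$-perturbation} of $\y$ if a continuous path of embedded placements leads from $\y$ to $y$ within $U_\delta(\y)$.
\end{definition}

The translations of~\cite{O12} have this property. We use the grid $\G_L:=2^{-L}\Z$, whose unit is that of~\cite{O12} for precision $L$ and coordinates in $[-2,2]$.

\begin{definition}[required precision]
$L_D(n,\delta)$ is the least integer $L\ge0$ such that every object in $\R^D$ with at most $n$ vertices has a topology-preserving $\delta$-perturbation with coordinates in $\G_L$. If only objects with coordinates in $\G_b$ are considered, we write $L_D(n,\delta,b)$.
\end{definition}

\subsection{The Algebraic Bound}\label{sec-alg}

We quote a result of Basu, Pollack and Roy~\cite{BPR96}. Let a subset of $\R^k$ be defined by a conjunction of strict polynomial inequalities of degree at most $d\ge2$ with integer coefficients of at most $s$ bits. Then each of its connected components contains a rational point whose coordinates have $s\,d^{O(k)}$ bits.

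\begin{proposition}\label{prop-alg}
$L_D(n,\delta)\le 2^{O(n)}\log(2/\delta)$ for $D\in\{2,3\}$.
\end{proposition}
\begin{proof}
By adding isolated vertices we may assume $|V|\ge4$. Choose an open box $B$ with $\y\in B\subset U_\delta(\y)$ whose corners have $O(\log(2/\delta))$ bits. Move $\y$ slightly into general position. Let $C$ be the connected component of this placement in the part of $B$ where no orientation determinant of $D+1$ vertices vanishes. All placements in $C$ are embedded. By the quoted result, $C$ contains a rational point with $s=2^{O(n)}\log(2/\delta)$ bits. At this point the determinants and the distances to the sides of $B$ are at least $2^{-O(s)}$ in absolute value. So rounding it to $O(s)$ binary digits stays in $C$.\qed
\end{proof}

\section{Describing Objects by Weights (1st Stage)}\label{sec-weights}

In this section and the next we fix a planar object with $|V|=n\ge1$. Section~\ref{sec-equi} recalls equilibrium drawings. Section~\ref{sec-bal} selects a scaling of the weights under which the effect of changing them can be bounded.

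\subsection{Triangulation, Weight, Equilibrium}\label{sec-equi}

We add the set $R$ of \emph{outer vertices} $(-2,-2)$, $(6,-2)$, $(-2,6)$. They never move. Their triangle contains $[-1,1]^2$ in its interior and has area $32$ and diameter $8\sqrt2$. We add straight edges until we obtain a triangulation $T$ of this triangle with vertex set $V\cup R$. As a maximal planar graph on at least four vertices, $T$ is 3-connected.

An \emph{arc} is an ordered pair $(v,u)$ of adjacent vertices with $v\in V$. Exactly $3n$ edges have an end in $V$, so there are at most $6n$ arcs. A \emph{weight} $w$ assigns a number $w_{vu}>0$ to each arc. It need not be symmetric. For a function $h$ on $V\cup R$ and $v\in V$ we put
\[
\Delta_wh(v):=\sum_u w_{vu}\,\bigl(h(u)-h(v)\bigr).
\]
Let $\OUT(v)$ and $\IN(v)$ be the total weights of the arcs that leave and enter $v$. The \emph{excess} of $v\in V$ is $\EXC(v):=\OUT(v)-\IN(v)$.

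Let $A_w$ be the $V\times V$ matrix of $-\Delta_w$ on the functions that vanish on $R$. Its diagonal entries are $\OUT(v)$, its other non-zero entries are $-w_{vu}$, and its column sums are the excesses. Dividing each row by its diagonal entry gives $I-\Lambda$ with $\Lambda$ substochastic. Since $R$ can be reached from every vertex, the series $\sum_j\Lambda^j$ converges. Hence $G_w:=A_w^{-1}$ exists, is non-negative and has a positive diagonal. Every $\xi$ that vanishes on $R$ satisfies
\begin{equation}\label{for-green}
\xi(a)=-\sum_{v\in V}G_w(a,v)\,\Delta_w\xi(v)\qquad(a\in V).
\end{equation}
There is also a unique placement $y_w$ that fixes $R$ and satisfies $\Delta_wy_w=0$ on $V$. This \emph{equilibrium} depends continuously on $w$.

\begin{theorem}[Tutte~\cite{T63}, Floater~\cite{F03}]\label{theo-tutte}
For every weight $w$, the placement $y_w$ of $T$ is embedded. The bounded faces are non-degenerate triangles that keep their orientation and tile the outer triangle.
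\end{theorem}

\subsection{Balanced Weights}\label{sec-bal}

Multiplying all weights that leave a vertex by a common factor does not change the equilibrium. We use this freedom to turn the weight into a flow. A similar scaling is used in solvers for directed Laplacians~\cite{CKP16}.

\begin{lemma}[balancing]\label{lem-bal}
There is a weight $w$ with $y_w=\y$ and $\EXC(v)=1$ for all $v\in V$. For this weight, each of the two coordinate functions $h$ of $\y$ satisfies
\begin{equation}\label{for-force}
\sum_{\text{\rm arcs }(v,u)}w_{vu}\,|h(u)-h(v)|\le 8n^2 .
\end{equation}
\end{lemma}
\begin{proof}
Part 1 (existence). The faces at $v\in V$ surround $\y(v)$. So for each neighbor $u$, the vector $\y(v)-\y(u)$ is a non-negative combination of the two edge vectors of some face at $v$. This is a non-negative linear relation among the edge vectors at $v$ in which $u$ has a positive coefficient. Adding these relations over all $u$ gives a weight $\lambda$ with $y_\lambda=\y$.

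Put $s^\top:=\mathbf 1^\top G_\lambda$, which is positive, and $w_{vu}:=s_v\lambda_{vu}$. Then $y_w=\y$ and $\mathbf 1^\top A_w=s^\top A_\lambda=\mathbf 1^\top$.

Part 2 (estimate). Every function $\varphi$ on $V\cup R$ satisfies
\[
\sum_{a\in V}\Delta_w\varphi(a)=\sum_{r\in R}\IN(r)\,\varphi(r)-\sum_{a\in V}\varphi(a).
\]
The choice $\varphi\equiv1$ shows $\sum_r\IN(r)=n$. Now fix $v\in V$ and take $\varphi:=|h-h(v)|$, so that $0\le\varphi\le8$. The right side is at most $8n$. Each term on the left is non-negative by Jensen's inequality, because $\Delta_wh=0$. In particular,
\[
\sum_uw_{vu}\,|h(u)-h(v)|=\Delta_w\varphi(v)\le8n .
\]
Summing over $v$ gives Formula~(\ref{for-force}).\qed
\end{proof}

By Formula~(\ref{for-green}), $G_w(a,v)$ is the displacement of $a$ caused by a unit force at $v$. The next lemma says that it hardly matters at which end of a heavy arc a force acts.

\begin{lemma}[influence]\label{lem-infl}
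Let $w$ be any weight with $\EXC(v)\ge1$ for all $v\in V$. Fix $a\in V$ and put $g(v):=G_w(a,v)$. Then $0\le g\le1$, and
\[
|g(u)-g(v)|\le 1/w_{vu}
\]
for every arc $(v,u)$ with both ends in $V$.
\end{lemma}
\begin{proof}
From $\mathbf 1^\top A_wG_w=\mathbf 1^\top$ we get $\sum_{a'}\EXC(a')\,G_w(a',v)=1$. Hence $g(v)\le1$.

Let $\theta\ge0$ and $S:=\{v\in V: g(v)>\theta\}$. Let $S^+$ and $S^-$ be the sets of arcs that leave and enter $S$. The identity $G_wA_w=I$ says that $g(v)\OUT(v)-\sum_{u\in V}g(u)w_{uv}$ is $1$ for $v=a$ and $0$ otherwise. We sum this over $v\in S$, and we also sum the excesses over $S$. Arcs within $S$ cancel, so
\[
\sum_{(v,u)\in S^+}\!w_{vu}\,g(v)-\!\sum_{(v,u)\in S^-}\!w_{vu}\,g(v)\le1,
\qquad
\sum_{(v,u)\in S^+}\!w_{vu}-\!\sum_{(v,u)\in S^-}\!w_{vu}\ge0 .
\]
Subtracting $\theta$ times the second expression from the first yields
\[
\sum_{(v,u)\in S^+}w_{vu}\,\bigl(g(v)-\theta\bigr)+\sum_{(v,u)\in S^-}w_{vu}\,\bigl(\theta-g(v)\bigr)\le1 .
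\]
All terms are non-negative, so each is at most $1$. If $g(v)>g(u)$, take $\theta=g(u)$; then $(v,u)\in S^+$ and the claim follows. If $g(v)<g(u)$, then $(v,u)\in S^-$ for $g(v)\le\theta<g(u)$, and we let $\theta$ tend to $g(u)$.\qed
\end{proof}

\section{The Method of Capped Circulations (2nd Stage)}\label{sec-cap}

Section~\ref{sec-cap-pres} replaces the balanced weight with one of polynomial range. Section~\ref{sec-clear} converts the range into a bound on the clearance.

\subsection{Presentation}\label{sec-cap-pres}

It would not do to normalize the weights at each vertex and raise the small ones to a threshold. In a tiny cluster of vertices, all normalized weights towards distant neighbors may be tiny, and yet their ratios decide where the cluster lies. After balancing, such a cluster shows up as a large circulation. We remove most of that circulation. The motion is obtained by interpolating weights, as in the morphs of Floater and Gotsman~\cite{FG99}.

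\begin{theorem}[capped circulations]\label{theo-cap}
There is a continuous family of weights $w^t$, $0\le t\le1$, such that $y_{w^0}=\y$, every $y_{w^t}$ lies in $U_{\delta/2}(\y)$, and on all arcs
\[
\frac{\delta}{192\,n}\;\le\; w^1_{vu}\;\le\;\frac{224\,n^4}{\delta}.
\]
\end{theorem}
\begin{proof}
Let $w$ be the weight of Lemma~\ref{lem-bal}. Put
\[
W:=\frac{32\,n^3}{\delta},\qquad \eta:=\frac{\delta}{192\,n}.
\]

Step 1 (define the circulation $c$). Call an arc \emph{heavy} if its current weight exceeds $W$. As long as there is a directed cycle of heavy arcs, possibly of length two, lower all its weights by the same amount until the smallest equals $W$. Each round reduces the number of heavy arcs, so there are at most $6n$ rounds.

Let $c_{vu}$ be the total amount removed from $(v,u)$. Then $c$ is a circulation on arcs within $V$, we have $0\le c\le w$, and
\begin{equation}\label{for-supp}
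w_{vu}-c_{vu}\ge W\quad\text{whenever } c_{vu}>0 .
\end{equation}
The weight $w-c$ is positive and has excess $1$ everywhere.

Step 2 (bound the remaining weights). Let $(v,u)$ be heavy for $w-c$. Let $S\subseteq V$ consist of $v$ and all vertices from which $v$ can be reached along heavy arcs. No heavy cycle remains, so $u\notin S$. No heavy arc enters $S$. The weight that leaves $S$ equals $|S|$ plus the weight that enters $S$. Therefore $w_{vu}-c_{vu}\le n+6nW$. This bound trivially holds for the other arcs, too.

Step 3 (define $w^t$). Put
\[
w^t_{vu}:=w_{vu}-t\,c_{vu}+t\,\eta .
\]
These numbers are positive, and $\eta\le w^1_{vu}\le n+6nW+\eta\le7nW$. This is the claimed range. Arcs within $V$ come in opposite pairs, and no arc starts in $R$. So adding $t\eta$ to all arcs does not decrease any excess, and Lemma~\ref{lem-infl} applies to $w^t$.

Step 4 (bound the displacement). Let $h$ and $h^t$ be corresponding coordinate functions of $\y$ and $y_{w^t}$. Fix $a\in V$ and put $g:=G_{w^t}(a,\cdot)$. We apply Formula~(\ref{for-green}) to $w^t$ and $\xi=h^t-h$. Since $\Delta_{w^t}h^t=0$ and $\Delta_wh=0$, we obtain
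\begin{equation}\label{for-disp}
h^t(a)-h(a)=t\sum_{\text{arcs }(v,u)}g(v)\,(\eta-c_{vu})\,\bigl(h(u)-h(v)\bigr).
\end{equation}
Because $0\le g\le1$, the terms with $\eta$ contribute at most $6n\cdot\eta\cdot8=\delta/4$ in absolute value.

For the terms with $c$, consider a connected component $K$ of the set of arcs with $c_{vu}>0$, ignoring directions. Choose a vertex $v_K$ of $K$. The restriction of $c$ to $K$ is a circulation, hence
\[
\sum_{(v,u)\in K}c_{vu}\,\bigl(h(u)-h(v)\bigr)=0 .
\]
In the contribution of $K$ to Formula~(\ref{for-disp}) we may thus replace $g(v)$ with $g(v)-g(v_K)$. By Formula~(\ref{for-supp}), all arcs of $K$ satisfy $w^t_{vu}\ge W$. Lemma~\ref{lem-infl} gives $|g(v)-g(v_K)|\le n/W$ on $K$. By $c\le w$ and Formula~(\ref{for-force}), all components together contribute at most
\[
\frac nW\sum_{\text{arcs }(v,u)}w_{vu}\,|h(u)-h(v)|\le\frac{8n^3}{W}=\frac\delta4 .
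\]
Hence $|h^t(a)-h(a)|\le\delta/2$.\qed
\end{proof}

\subsection{From Weights to Clearance}\label{sec-clear}

The following lemma is a variant of the resolution bound of Di Battista and Frati~\cite[Theorem~1]{DF21}, which would also suffice for our asymptotic results. We include a short proof by the forest expansion that underlies the all minors matrix tree theorem~\cite{C82}.

\begin{lemma}[clearance]\label{lem-clear}
If the smallest value of a weight $w$ is at least $\kappa$ times its largest value, then the placement $y_w$ of $T$ has clearance at least $4\sqrt2\,(\kappa/6)^n$.
\end{lemma}
\begin{proof}
Part 1 (area as a determinant). Put $\lambda_{vu}:=w_{vu}/\OUT(v)\ge\kappa/\deg(v)$. Let $v_1v_2v_3$ be a bounded face. We list its vertices and those of $R$ counterclockwise. Let $e_v$ be the unit row vectors of $\R^{V\cup R}$. Consider the square matrix $M$ with the rows $\sum_u\lambda_{vu}(e_v-e_u)$ for $v\in V$, followed by $e_{v_1},e_{v_2},e_{v_3}$. Its first $n$ rows have the block form $(A_\lambda,\,-B)$. The rows of $A_\lambda^{-1}B$ are the barycentric coordinates of the points $y_w(v)$ in the outer triangle. The Schur complement of $A_\lambda$ in $M$ thus consists of the barycentric coordinates of $v_1,v_2,v_3$, and
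\begin{equation}\label{for-area}
\det M=\det A_\lambda\cdot\frac{\operatorname{area}(v_1v_2v_3)}{32},
\end{equation}
where the area is signed. It is positive by Theorem~\ref{theo-tutte}.

Part 2 (expansion). Let $F$ range over all choices of one outgoing arc for each $v\in V$, and let $\lambda(F)$ be the product of the chosen coefficients. These products sum to $1$. Let $M_F$ and $A_F$ be the matrices obtained when the chosen coefficients are $1$ and all others are $0$. By multilinearity,
\[
\det M=\sum_F\lambda(F)\det M_F,\qquad \det A_\lambda=\sum_F\lambda(F)\det A_F .
\]
If $F$ contains a cycle, the rows of this cycle sum to zero and both determinants vanish. Otherwise $F$ is a forest rooted in $R$, and $\det A_F=1$. Hence $0<\det A_\lambda\le1$.

For a forest, the rows of the Schur complement are the unit vectors of the roots of $v_1,v_2,v_3$. So $\det M_F=\pm1$ if these roots are distinct, and $\det M_F=0$ otherwise. The value $-1$ cannot occur: by Formula~(\ref{for-area}), $\det M>0$ for all positive coefficients, and $M_F$ is a limit of such matrices.

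Part 3 (one positive term). By Menger's theorem, $T$ contains three disjoint paths, possibly trivial, from $\{v_1,v_2,v_3\}$ to $R$. Direct them towards $R$, and let every other vertex point along a shortest path to their union. This forest $F$ has $\det M_F=1$. The degrees in $V$ sum to at most $6n$, so the inequality of arithmetic and geometric means gives
\[
\operatorname{area}(v_1v_2v_3)\ge32\,\lambda(F)\ge32\prod_{v\in V}\frac{\kappa}{\deg(v)}\ge32\,(\kappa/6)^n .
\]

Part 4 (distances). No side is longer than $8\sqrt2$, so every altitude of a face is at least $4\sqrt2\,(\kappa/6)^n$. The distance between two disjoint cells is attained at a vertex $v$ of one of them. The segment from $v$ to the other cell starts in a closed face at $v$. It cannot end before it reaches the side opposite to $v$. So it is at least as long as an altitude.\qed
\end{proof}

\section{The Perturbation and Its Analysis}\label{sec-pert}

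We combine the two stages as shown in Table~\ref{tab-steps}. Afterwards we bound the precision of a guarded algorithm that runs on the perturbed objects.

\begin{table}[h]
\centerline{\fbox{\begin{minipage}{0.9\columnwidth}\medskip
Step 1: triangulate the object and balance its weight (define $w$)\\
Step 2: cap the circulations and add $\eta$ to all arcs (define $w^1$)\\
Step 3: compute the equilibrium of $w^1$ (define $z$)\\
Step 4: choose a random grid point of $U_\rho(z)$ (define $y$)\medskip
\end{minipage}}}
\caption{The topology-preserving perturbation of a planar object.}\label{tab-steps}
\end{table}

\begin{theorem}[upper bound]\label{theo-upper}
Let $\y$ be a planar object with at most $n$ vertices, let $0<\delta\le1$, and put
\[
\rho:=\left(\frac{\delta^2}{2^{18}\,n^5}\right)^{\!n}.
\]
There is a placement $z$ such that every $y\in U_\rho(z)$ is a topology-preserving $\delta$-perturbation of $\y$. For rational $\y$ and $\delta$, it can be computed in polynomial time. In particular,
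\[
L_2(n,\delta)\le\bigl\lceil\,2n\log(1/\delta)+5n\log n+18n\,\bigr\rceil .
\]
\end{theorem}
\begin{proof}
Since $\rho$ decreases with $n$, we may assume $|V|=n$. Take $w^t$ from Theorem~\ref{theo-cap} and put $z:=y_{w^1}$. By Theorem~\ref{theo-tutte}, the placements $y_{w^t}$ form an embedded path from $\y$ to $z$ within $U_{\delta/2}(\y)$.

Lemma~\ref{lem-clear} applies with $\kappa=\delta^2/(192\cdot224\,n^5)$. As $6\cdot192\cdot224<2^{18}$, the clearance of $z$ is at least $4\sqrt2\,\rho$. Within $U_\rho(z)$, each point of a cell moves by at most $\sqrt2\,\rho$. So all placements in this box are embedded, and we can continue the path along the segment from $z$ to $y$. It stays in $U_\delta(\y)$ because $\rho\le\delta/2$. The box contains a grid point as soon as $2^{-L}\le\rho$.

The computation consists of a triangulation, $O(n)$ linear systems of constant size, two linear systems of size $n$, and at most $6n$ rounds of cycle search and subtraction. All numbers have polynomial length.\qed
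\end{proof}

Now let the input consist of planar objects with at most $n$ vertices each and with $N$ coordinates in total. Different objects may intersect. Consider a guarded algorithm whose predicates come from a fixed finite set of non-zero integer polynomials of degree at most $d\ge1$ and arity at most $k$. As in~\cite{O12}, the arguments of a predicate are distinct input coordinates. We assume that no range errors occur and use the guards of~\cite[Section~11]{O12}. For these there is a constant $C\ge1$ such that the guard of $f$ succeeds at a grid point $x\in[-2,2]^k$ whenever $|f(x)|>C\,2^{-L}$.

\begin{corollary}[guarded algorithms]\label{cor-guards}
Replace each object independently with a uniformly random grid point of its box $U_\rho(z)$. Then every object keeps its topology. The guarded algorithm succeeds with probability at least $p\in(0,1)$ if
\[
L\ge d\left(\log\frac1\rho+k\log N+\log\frac1{1-p}\right)+C',
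\]
where $C'$ depends only on the predicates and their guards.
\end{corollary}
\begin{proof}
We use the factorization argument of~\cite[Section~9.5]{O12} directly on the grid. Let $2^{-L}\le\gamma\le\rho$. The coordinates are independent, and each has at least $\rho2^L$ possible values. At most $3\gamma2^L$ of these lie within $\gamma$ of a given complex number.

Write $f$ as a polynomial of degree $j$ in its last variable, with leading coefficient $f_1$. Fix the other variables so that $f_1\ne0$. Then $|f|\ge|f_1|\gamma^j$ unless the last variable is within $\gamma$ of one of the $j$ roots. This has probability at most $3j\gamma/\rho$. We repeat the argument with $f_1$ until we arrive at a non-zero integer. The degrees that occur sum to at most $d$. Thus $|f|<\gamma^d$ has probability at most $3d\gamma/\rho$.

With $N_{\rm P}$ predicates there are at most $N_{\rm P}N^k$ possible evaluations. We take the union bound over all of them, since the algorithm may select its evaluations adaptively. It remains to put $\gamma:=(1-p)\rho/(3dN_{\rm P}N^k)$ and to require $C\,2^{-L}<\gamma^d$, which also implies $2^{-L}\le\gamma$.\qed
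\end{proof}

\begin{remark}
1. Steps 1--3 of Table~\ref{tab-steps} use exact arithmetic and read the input at its full precision. They run once. Only Step 4 is repeated after a guard has failed.

2. In contrast to the perturbation areas of~\cite{O12}, the box $U_\rho(z)$ need not contain $\y$. This cannot be avoided, because $\y$ may be arbitrarily close to a placement with a crossing.

3. The corollary covers predicates whose arguments all belong to one object. So it also removes degeneracies that survive every translation.\hfill$\bigcirc$
\end{remark}

\section{The Lower Bound in the Plane}\label{sec-plane}

Our example is a flat spiral. Section~\ref{sec-nested} shows that its innermost turn must be very thin, and Section~\ref{sec-spiral} shows that a perturbation cannot undo the spiral. A related growth causes the exponential width of drawings with prescribed levels~\cite{LE03,B14}. Here no coordinate is prescribed exactly. Throughout this section, $\delta\le1/8$.

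\subsection{Nested Triangles}\label{sec-nested}

\begin{lemma}[nesting]\label{lem-nest}
Let $m\ge4$ and $u_1,\dots,u_m\in\G_L^2$, where $u_j$ differs from $((-1)^j,1)$ by at most $3\delta/2$ in each coordinate. Suppose that $u_{j+3}$ lies in the interior of the triangle $T_j:=u_ju_{j+1}u_{j+2}$ for $1\le j\le m-3$. Then
\begin{equation}\label{for-lower}
L\ge\frac{m-3}{2}\,\log\frac{m-3}{6\delta}.
\end{equation}
\end{lemma}
\begin{proof}
Write $u_{j+3}=\alpha_ju_j+\beta_ju_{j+1}+\gamma_ju_{j+2}$ with positive coefficients of sum $1$. Then $\operatorname{area}(T_{j+1})=\alpha_j\operatorname{area}(T_j)$. Let $s_j$ be the absolute value of the first coordinate of $u_j$. The signs of these coordinates alternate, so
\[
s_{j+1}-s_{j+3}=\alpha_j(s_{j+1}+s_j)+\gamma_j(s_{j+1}+s_{j+2})\ge\alpha_j .
\]
The sum over $j$ telescopes and gives $\sum_j\alpha_j\le s_2+s_3-s_{m-1}-s_m\le6\delta$.

The triangle $T_1$ lies in a rectangle of area $(2+3\delta)\,3\delta<1$, so twice its area is less than $1$. Twice the area of $T_{m-2}$ is a positive multiple of $4^{-L}$. The inequality of arithmetic and geometric means now yields
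\[
4^{-L}\le\prod_{j=1}^{m-3}\alpha_j\le\left(\frac{6\delta}{m-3}\right)^{m-3},
\]
which is Formula~(\ref{for-lower}).\qed
\end{proof}

\subsection{The Spiral}\label{sec-spiral}

\begin{theorem}[lower bound]\label{theo-lower}
Let $m\ge4$ and $0<\delta\le1/8$.
\begin{enumerate}
\item There is a triangulation $\y$ with $n=m+1$ vertices and maximum degree at most six such that Formula~(\ref{for-lower}) holds whenever $U_\delta(\y)$ contains an embedded placement on $\G_L$. The object itself lies on $\G_b$ for some $b\le n\log(8n/\delta)$.
\item There is a simple polygon with $2m$ vertices such that Formula~(\ref{for-lower}) holds whenever it has a topology-preserving $\delta$-perturbation on $\G_L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Construction. Given $n$, let $\varepsilon$ be the power of two with $\delta/(8n)<\varepsilon\le\delta/(4n)$. Define points $v_0,\dots,v_{n-1}$ by
\[
v_0=(0,-1),\quad v_1=(-1,1),\quad v_2=(1,1),\quad
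v_{j+3}=\varepsilon v_j+(1-2\varepsilon)v_{j+1}+\varepsilon v_{j+2}.
\]
Join $v_i$ and $v_j$ if $1\le|i-j|\le3$. Each $v_{j+3}$ is inserted into the face $v_jv_{j+1}v_{j+2}$ and joined to its corners. So we obtain an embedded triangulation in $[-1,1]^2$. All coordinates are multiples of $\varepsilon^n$, which gives the bound on $b$.

The points $v_{j+3}$ and $v_{j+1}$ differ by at most $4\varepsilon\le\delta/n$ in each coordinate. Hence each $v_j$ with $j\ge1$ is within $\delta/2$ of $((-1)^j,1)$. After a perturbation it is within $3\delta/2$. To apply Lemma~\ref{lem-nest}, we only have to verify the nesting.

Part 1 (triangulation). Take $n=m+1$ and let $u_0,\dots,u_m$ be the vertices of an embedded placement in $U_\delta(\y)$. Fix $1\le j\le m-3$. The vertex $u_0$ lies below all others and thus outside of $T_j$. The path $u_0\dots u_{j-1}$ avoids the boundary of $T_j$, so $u_{j-1}$ is outside as well. Both $u_{j-1}$ and $u_{j+3}$ are adjacent to all corners of $T_j$. If $u_{j+3}$ were also outside, then joining an interior point of $T_j$ to the corners would give a plane drawing of $K_{3,3}$. Hence $u_{j+3}$ is inside.

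Part 2 (polygon). Take $n=m+3$ and keep only the path $v_3\dots v_{m+2}$. It lies in the interior of $[-1,1]^2$. Return along a parallel copy of this path, offset to one side by a sufficiently small distance. This gives a simple polygon with $2m$ vertices.

Consider an embedded motion within $U_\delta(\y)$. Let $u_j$ be the current position of $v_{j+2}$, and let $E_j:=u_ju_{j+1}$. At all times each $E_j$ crosses the vertical axis in an interior point, and these crossings are distinct. So their order never changes. At the start, the crossing of $E_{j+2}$ lies between those of $E_j$ and $E_{j+1}$, because $u_{j+3}$ is inside of $T_j$. The same therefore holds at the end.

The axis, $E_j$ and $E_{j+1}$ bound a triangle with apex $u_{j+1}$ that is contained in $T_j$. On its way to $u_{j+3}$, the edge $E_{j+2}$ enters this triangle through the axis. After that it meets neither $E_j$ nor $E_{j+1}$. Hence $u_{j+3}$ lies in the interior of $T_j$.\qed
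\end{proof}

\begin{corollary}[precision in the plane]\label{cor-b}
For $n\ge8$, $0<\delta\le1/8$ and $b\ge8\log(64/\delta)$ we have, with absolute constants,
\[
L_2(n,\delta)=\Theta\bigl(n\log(n/\delta)\bigr),\qquad
L_2(n,\delta,b)=\Theta\bigl(\min\{b,\;n\log(n/\delta)\}\bigr).
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{theo-upper} and from the choice $y=\y$.

Put $\Phi(j):=j\log(8j/\delta)$. For $j\ge8$, the triangulation of Theorem~\ref{theo-lower} with $j$ vertices has input precision at most $\Phi(j)$. It requires
\[
L\ge\frac j4\log\frac{j}{12\delta}\ge\frac{\Phi(j)}{16},
\]
where we use $j/\delta\ge64$. The choice $j=n$ proves the first claim. For the second, take the largest $j\le n$ with $\Phi(j)\le b$. Then $j\ge8$. Since $\Phi(j+1)\le2\Phi(j)$, we have $\Phi(j)\ge\frac12\min\{b,\Phi(n)\}$.\qed
\end{proof}

\begin{remark}\label{rem-lower}
1. The lower bounds are not caused by the use of a uniform grid. If we translate the examples by $3$ in each coordinate, all perturbed coordinates are at least $1$. In this range every floating-point number of precision $L$ lies in $\G_L$, whatever the length of the exponent.

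2. Part 2 uses the motion in Definition~\ref{def-tp}. We do not know whether a single polygon needs as many bits if the result only has to be simple. The upper bound and Part 1 hold under either requirement.\hfill$\bigcirc$
\end{remark}

\section{The Lower Bound in Space}\label{sec-space}

In space, segments can pass each other at different heights. Section~\ref{sec-lock} uses this to fix the orientation of any chosen triples of directions. Section~\ref{sec-square} chooses the triples so that a cross-ratio is squared repeatedly. Repeated squaring by orientation constraints is the idea of Goodman, Pollack and Sturmfels~\cite{GPS89}. McDiarmid and M\"uller~\cite{MM13} use it for the sides of points with respect to lines.

\subsection{Locking Orientations}\label{sec-lock}

Let $X$ be a finite set in the disc of radius $1/8$ around the origin of $\R^2$. For each $x\in X$ we take a \emph{pole}, which is the edge from the common vertex $o=(0,0,0)$ to $(x,1)$. In any placement, the \emph{vector} of a pole is its tip minus the current position of $o$.

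Consider a line $\{q+s\ell: s\in\R\}$ that avoids $X$, where $|\ell|=1$, $q\perp\ell$ and $|q|\le1/4$. A \emph{rod} for this line is an edge from $h\cdot(q-\ell,1)$ to $h\cdot(q+\ell,1)$ with $0.4\le h\le0.6$. Different rods receive different heights $h$. Poles and rods then form an object in $[-1,1]^3$.

To \emph{lock} a non-collinear triple of $X$, we add four rods. Three of their lines separate one point of the triple from the other two, one line for each point. The fourth line has all three points on the same side.

\begin{lemma}[locking]\label{lem-lock}
There is an absolute constant $\delta_1>0$ such that, along every embedded motion within $U_{\delta_1}(\y)$, the determinant of the vectors of a locked triple keeps its sign.
\end{lemma}
\begin{proof}
Part 1 (a pole and a rod). Let $P$ be the vector of the pole of $x$. Let $a$ and $a'$ be the vectors from $o$ to the ends of a rod. Divide each of the three vectors by its last coordinate. The results are within $O(\delta_1)$ of $(x,1)$, $(q-\ell,1)$ and $(q+\ell,1)$, with an absolute implied constant.

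Suppose that $\det(P,a,a')=0$. Then the three results are collinear. For small $\delta_1$, their components in direction $\ell$ show that the first lies between the other two. So the ray from $o$ along $P$ meets the rod. It does so at height at most $0.6+\delta_1$, which is below the tip of the pole. This is impossible in an embedded placement. Hence the linear form $\det(\cdot,a,a')$ keeps its sign on $P$ during the motion.

Part 2 (a triple). At the start, the forms of the four rods and their negatives realize all eight sign patterns on the vectors $P_1,P_2,P_3$ of the triple. By Part 1 they do so at all times. Suppose that $\sum_i\mu_iP_i=0$ at some time, with $\mu\ne0$. Apply a form whose sign on $P_i$ is that of $\mu_i$ whenever $\mu_i\ne0$. The result is positive, a contradiction. So the determinant never vanishes.\qed
\end{proof}

\subsection{Repeated Squaring}\label{sec-square}

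\begin{theorem}[precision in space]\label{theo-space}
There is a constant $\delta_0>0$ with the following property. For every $m\ge1$ there is a tree in $[-1,1]^3$ with $O(m)$ vertices such that every topology-preserving $\delta_0$-perturbation on $\G_L$ satisfies $L>2^m/6-1$. Hence $L_3(n,\delta)=2^{\Theta(n)}$ for every fixed $\delta\le\delta_0$.
\end{theorem}
\begin{proof}
Part 1 (coordinates). We fix a triangle in the disc and put its corners and its centroid into $X$. Their vectors are called $f_1,f_2,f_3$ and $E$. All further points of $X$ will lie in the interior of the triangle.

We lock $(f_1,f_2,f_3)$ and all triples $(f_i,f_j,P)$, where $i<j$ and $P$ is the vector of an interior point. Then $P=P^1f_1+P^2f_2+P^3f_3$ has positive coefficients throughout the motion, and we may define
\[
\alpha(P):=\log\frac{P^1E^2}{P^2E^1},\qquad
\beta(P):=\log\frac{P^2E^3}{P^3E^2},\qquad
\sigma(P):=\alpha(P)+\beta(P).
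\]
All three functions vanish at $E$. For two such vectors we have
\[
\det(P,Q,f_3)=(P^1Q^2-P^2Q^1)\det(f_1,f_2,f_3).
\]
So locking $(P,Q,f_3)$ preserves a strict inequality between $\alpha(P)$ and $\alpha(Q)$. In the same way, $f_1$ serves for $\beta$ and $f_2$ serves for $\sigma$.

Part 2 (construction). In the initial placement, every pair $(\alpha,\beta)\in\R^2$ belongs to exactly one interior point. We add poles $P_j$ for $0\le j\le m$ and $Q_j,S_j$ for $0\le j<m$ with the pairs
\[
P_j:\;5^j(1,1),\qquad Q_j:\;5^j(4,-1),\qquad S_j:\;5^j(-1,4).
\]
They satisfy the following inequalities, and we lock the corresponding triples:
\[
\begin{array}{lll}
\sigma(Q_j)>\sigma(P_j),\quad & \beta(Q_j)<\beta(E),\quad & \alpha(P_{j+1})>\alpha(Q_j),\\[0.5ex]
\sigma(S_j)>\sigma(P_j),\quad & \alpha(S_j)<\alpha(E),\quad & \beta(P_{j+1})>\beta(S_j).
\end{array}
\]
We have used $O(m)$ poles and rods. To obtain a tree, we connect one end of each rod to $o$ by two edges through a generic point of the cube. The placement remains embedded.

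Part 3 (growth). Consider a topology-preserving $\delta_0$-perturbation on $\G_L$, where $\delta_0\le\delta_1$. By Lemma~\ref{lem-lock} it satisfies all inequalities above. The first row gives $\alpha(P_{j+1})>\sigma(P_j)$ and the second gives $\beta(P_{j+1})>\sigma(P_j)$. Therefore
\[
\sigma(P_{j+1})>2\,\sigma(P_j).
\]
The value $\sigma(P_0)$ is initially $2$. It depends continuously on six vertices whose initial positions are independent of $m$. So $\sigma(P_0)\ge1$ if the constant $\delta_0$ is small enough, and then $\sigma(P_m)>2^m$.

On the other hand, Cramer's rule gives
\[
2^{\sigma(P_m)}=\frac{\det(P_m,f_2,f_3)\,\det(f_1,f_2,E)}{\det(f_1,f_2,P_m)\,\det(E,f_2,f_3)}.
\]
Each determinant is a non-zero multiple of $2^{-3L}$. For small $\delta_0$ the vectors have length at most $2$, so each determinant has absolute value at most $8$. Hence $\sigma(P_m)\le6L+6$, which proves the lower bound. The matching upper bound is Proposition~\ref{prop-alg}.\qed
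\end{proof}

\section{Appendix: List of Identifiers}\label{sec-ident}

\begin{tabular}{@{}p{0.2\columnwidth}p{0.63\columnwidth}r@{}}
 & & Section\\[0.5ex]
$\y$, $y$ & the original and the perturbed placement & \ref{sec-model}\\
$U_\delta(\cdot)$ & the closed perturbation box of radius $\delta$ & \ref{sec-model}\\
$\G_L$ & the grid $2^{-L}\Z$ & \ref{sec-model}\\
$L_D(n,\delta)$ & the worst-case precision in dimension $D$ & \ref{sec-model}\\
$T$, $R$ & the triangulation and its outer vertices & \ref{sec-equi}\\
$w$, $y_w$ & a weight and its equilibrium & \ref{sec-equi}\\
$A_w$, $G_w$ & the matrix of $-\Delta_w$ and its inverse & \ref{sec-equi}\\
$\EXC(v)$ & outgoing minus incoming weight & \ref{sec-equi}\\
$c$, $W$, $\eta$ & the removed circulation, the cap, the added weight & \ref{sec-cap-pres}\\
$z$, $\rho$ & the center and radius of the new perturbation box & \ref{sec-pert}
\end{tabular}

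\end{document}
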